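# WHEN IS GROUPING THE BEST CONDITIONING KERNEL?

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Vendi can overstate within-condition entropy when condition features overlap, and orthogonal labels remove that error. With only $m$ feature dimensions, however, orthogonal labels force the conditions into $m$ groups, which creates a pooling error. We compare the best grouping with the best conditioning kernel of rank $m$. A grouping can be optimal only if its assignment margins satisfy a harmonic-mean inequality, whose sharp constant is 3. Consequently, for regular continuous conditions, grouping is strictly suboptimal at every rank $m\ge2$. This covers every nontrivial inverse problem with a bounded forward map and Gaussian noise. In contrast, well-separated groups are optimal among all kernels of the same rank. We also determine the largest possible saving. If a rank-$m$ kernel has distortion at most $\delta\le1$ and the output features have dimension $r\ge3$, the best $m$ groups have worst-case distortion $\Theta(\delta\log(r/\delta))$. The limits on kernels follow from a resampling inequality for the conditioning distortion.

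## 1 Introduction

An evaluator who never sees the same observation twice has to pool information across observations. One method clusters them and averages the output entropy of the clusters. Another represents them by a kernel and subtracts the condition entropy from the joint entropy, as in conditional Vendi (Sánchez Giraldo et al., 2014; Jalali et al., 2026). Both count some variation between conditions as diversity within a condition.

Anonymous (2026) analyses these errors. That paper attributes conditioning distortion to overlapping features and recommends direct grouping when labelled repeats are available. For continuous conditions it first fixes a partition, after which overlap between the cell labels cannot reduce the error. This leaves a design question open. If the conditioning representation may use $m$ dimensions, should they be spent on $m$ orthogonal groups?

The answer depends on whether the conditional laws form clusters or a continuum. We prove three results.

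1. **A continuum always benefits from overlap.** A sharp obstruction shows that an optimal grouping must leave little probability near its boundaries. Under a local Lipschitz hypothesis, every grouping of a connected continuum violates it.
2. **Separated clusters do not.** An explicit radius-to-separation condition makes a grouping globally optimal among kernels of the same rank.
3. **The largest saving is logarithmic.** Every rank-$m$ kernel can be rounded to $m$ groups at a logarithmic cost in distortion. The order of this cost is optimal in both the output dimension and the distortion.

All results concern population quantities, and logarithms are natural.

## 2 Targets and Related Work

Let $Y$ have law $P_Y$ on a standard Borel space, and let $Q_y$ be a measurable family of output laws. A measurable unit-norm feature map $\phi$ into a separable Hilbert space defines

$$\rho_y=\mathbb E_{X\sim Q_y}\phi(X)\phi(X)^*,\qquad \rho_A=\mathbb E\rho_Y,\qquad H_{\rm post}=\mathbb E S(\rho_Y),$$

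where $S(\rho)=-\operatorname{Tr}\rho\log\rho$. Throughout, $S(\rho_A)<\infty$. When the output feature space is finite-dimensional, $r$ denotes its dimension.

A conditioning kernel of rank at most $m$ is $\ell(y,y')=\langle\psi_y,\psi_{y'}\rangle$, for measurable unit vectors $\psi_y\in\mathbb C^m$. Put $\rho_{AB}=\mathbb E[\rho_Y\otimes\psi_Y\psi_Y^*]$ and $\rho_B=\mathbb E\psi_Y\psi_Y^*$. Its score and distortion are

$$G(\ell)=S(\rho_{AB})-S(\rho_B),\qquad \Delta(\ell)=G(\ell)-H_{\rm post}\ge0. \tag{1}$$

A *grouping* $Z=q(Y)\in\{1,\dots,m\}$ is the special case $\psi_y=e_{q(y)}$. Discard its null cells, and write $p_z=\Pr(Z=z)$ and $\bar\rho_z=\mathbb E[\rho_Y\mid Z=z]$. Its score is $H_q=\sum_zp_zS(\bar\rho_z)$. We compare

$$\Delta_m^{\rm ker}=\inf_{\operatorname{rank}\ell\le m}\Delta(\ell)\qquad\text{and}\qquad \Delta_m^{\rm grp}=\inf_q\,(H_q-H_{\rm post}).$$

Clearly $\Delta_m^{\rm ker}\le\Delta_m^{\rm grp}$. Our lower bounds allow complex features and our constructions are real, so the results hold over either field.

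Random assignment to groups gains nothing. For any label $Z$ drawn given $Y$ and any states $\sigma_z$, nonnegativity of relative entropy gives

$$S(A\mid Z):=\sum_zp_zS(\bar\rho_z)\le-\mathbb E\operatorname{Tr}\rho_Y\log\sigma_Z, \tag{2}$$

with equality at $\sigma_z=\bar\rho_z$. For fixed states, a deterministic assignment minimises the right side.

**Relation to earlier work.** The Vendi score is due to Friedman & Dieng (2022), and Anonymous (2026) studies the distortion (1). Rank is a natural common budget for kernels and groups. It fixes the size of the joint covariance. By Proposition D.1 of Anonymous (2026), it also gives both scores the same downward-bias allowance $\log(1+(rm-1)/n)$ from $n$ independent pairs.

Since $G=S(\rho_A)-I(A:B)$, our problem is an information bottleneck with an $m$-dimensional quantum memory. Optimality of deterministic assignment among classical quantisers is standard (Kurkoski & Yagi, 2014). Hayashi & Yang (2023, Section 4) give examples in which a quantum memory beats a classical one of equal dimension, because a uniform alphabet cannot be divided evenly. The three-state example of Frenkel & Weiner (2015, Remark 6) has the same feature. Chaturvedi (2026) uses superpositions of tied classical messages to gain an advantage in sequential prediction, a different objective. We prove a strict advantage for all regular continuous models, give a condition that excludes any advantage, and determine its worst-case order.

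Several tools are borrowed. Our resampling kernel is the square-root measurement (Hausladen & Wootters, 1994), which Bach (2022, Section 4.1) uses to bound kernel divergences. The half-exponent argument behind Theorem 4.1 follows Carlen & Lieb (2014) and Zhang & Wu (2014), combined with a trace inequality of Sutter et al. (2017). Its rank-one case is the cutoff-rate bound on Holevo information (see Burnashev & Holevo, 1998). The determinant argument that selects prototypes is due to Frenkel & Weiner (2015). Theorem 4.2 parallels exactness results for semidefinite relaxations of $k$-means (Peng & Wei, 2007; Awasthi et al., 2015).

## 3 Overlap improves the grouping of a continuum

Fix a grouping, and let $c_z(y)=-\operatorname{Tr}\rho_y\log\bar\rho_z\in[0,\infty]$ be the cost of assigning $y$ to cell $z$. For two cells $z,w$, define the *margin* $\mu_{zw}$ to be $c_w-c_z$ on cell $z$ and $c_z-c_w$ on cell $w$. With $1/0=\infty$, put

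$$M_{zw}=\int_{\{q\in\{z,w\}\}}\frac{P_Y(dy)}{\max\{\mu_{zw}(y),0\}},\qquad D_{zw}=\tfrac12\|\bar\rho_z-\bar\rho_w\|_1 .$$

**Theorem 3.1 (Sharp harmonic-margin obstruction).** *Suppose that a grouping with at most $m$ cells has two cells with $D_{zw}>0$ and*

$$M_{zw}>\frac{3\max\{p_z,p_w\}}{D_{zw}^2}. \tag{3}$$

*Then there are real kernels of rank at most $m$, arbitrarily close to the grouping kernel in the uniform norm, with strictly smaller distortion.*

*The constant is optimal. For every $c<3$, some binary-output model has a two-cell grouping that satisfies (3) with $c$ in place of $3$ and attains $\Delta_2^{\rm ker}$.*

Appendix A proves the obstruction by rotating each feature towards the other cell through a small angle $\theta f(y)$. This costs at most $\theta^2\mathbb E[f^2\mu_{zw}]$. It also creates off-diagonal entries, which lower the score by a multiple of $\theta^2(\mathbb Ef)^2$. Random assignment has no such compensating term. Choosing $f$ close to $1/\mu_{zw}$ gives (3).

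A margin that vanishes at most linearly at a boundary makes the integral diverge. The mechanism resembles the pairing instability of Cooper (1956), and it leads to the following conclusion.

**Theorem 3.2 (Grouping is strictly suboptimal).** *Let $Y$ have a density on a connected open set $\Omega\subset\mathbb R^d$, locally bounded below by positive constants. Suppose that $\rho_Y$ is not almost surely constant and that*

> **(L)** *for every set $C$ of positive probability, $y\mapsto-\operatorname{Tr}\rho_y\log\mathbb E[\rho_Y\mid Y\in C]$ is finite and locally Lipschitz on $\Omega$.*

*Then $\Delta_m^{\rm ker}<\Delta_m^{\rm grp}$ for every $m\ge2$. Hypothesis (L) holds in each of these cases:*

1. *$Q_y$ is the posterior for $Y=\mathcal A(X)+\xi$, with bounded $\mathcal A$ and independent noise $\xi\sim\mathcal N(0,\sigma^2I)$.*
2. *The output features are finite-dimensional and $y\mapsto\rho_y$ is real analytic.*
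3. *The output features are finite-dimensional and $y\mapsto\rho_y$ is locally Lipschitz with constant support.*

The first case allows any prior and output kernel with $S(\rho_A)<\infty$, including kernels of infinite rank. It covers the digit model of Anonymous (2026, Section 6) when the observation follows its continuous marginal law.

## 4 A resampling certificate for separated groups

To rule out improvements, we need a lower bound valid for every kernel. Restrict the condition space to the support of $\rho_B$, and define

$$W(y,y')=|\langle\psi_y,\rho_B^{-1/2}\psi_{y'}\rangle|^2. \tag{4}$$

This function is symmetric and $\mathbb EW(y,Y)=1$. It is therefore the density, relative to $P_Y\otimes P_Y$, of an exchangeable pair $(Y,Y')$ with marginals $P_Y$. For a grouping, $Y'$ is a fresh draw from the cell of $Y$. For a general kernel, it is the outcome of a measurement on $\psi_Y$.

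**Theorem 4.1 (Resampling and prototypes).** *Every kernel of rank at most $m$ satisfies*

$$\mathbb E\operatorname{Tr}\sqrt{\rho_Y}\sqrt{\rho_{Y'}}\ \ge\ e^{-\Delta(\ell)}. \tag{5}$$

*Moreover, there are conditions $y_1,\dots,y_m$ with*

$$\mathbb E\max_j\operatorname{Tr}\sqrt{\rho_Y}\sqrt{\rho_{y_j}}\ \ge\ e^{-\Delta(\ell)}. \tag{6}$$

Both bounds are attained when equally likely orthogonal pure outputs are divided into $m$ equal groups. Appendix B proves a version of (5) with arbitrary reference states. Taking the cell states as references makes that version exact at the grouping and gives a global certificate.

**Theorem 4.2 (Separated groups are optimal).** *Let the output features be finite-dimensional, and let $q$ have exactly $m\ge2$ cells. With inverses taken on supports, set*

$$R=\operatorname*{ess\,sup}\big\|\bar\rho_Z^{-1/4}(\rho_Y-\bar\rho_Z)\bar\rho_Z^{-1/4}\big\|_2,\qquad s=\min_{z\ne w}\big\|\sqrt{\bar\rho_z}-\sqrt{\bar\rho_w}\big\|_2,\qquad \kappa=\frac{\max_zp_z}{\min_zp_z}.$$

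*Suppose that $s>(2+\sqrt{6+2\kappa})R$, so that $\gamma=s^2/2-2Rs-(1+\kappa)R^2$ is positive. Then every kernel of rank at most $m$ satisfies*

$$G(\ell)\ge H_q+\gamma\Pr\{q(Y')\ne q(Y)\}. \tag{7}$$

*In particular, $\Delta_m^{\rm ker}=\Delta_m^{\rm grp}$. Every minimiser has $|\ell(y,y')|=\mathbf 1\{q(y)=q(y')\}$ almost everywhere.*

For equally likely groups, $s>5R$ suffices, whatever the values of $m$ and $r$. For categorical outputs, $R^2$ is the largest $\chi^2$ divergence of a conditional law from its cell average.

## 5 The largest saving is logarithmic

Assigning each condition to its nearest prototype in (6) rounds a kernel to a grouping without increasing the rank. This rounding has the optimal worst-case order.

**Theorem 5.1 (The price of grouping).** *Let $0<\delta\le1$ and $\Delta_m^{\rm ker}\le\delta$. Then*

$$\Delta_m^{\rm grp}\le\min\Big\{2\delta\log\frac{11r}{\delta},\ \ 30\,\delta\log\frac{3m}{\delta}\Big\}, \tag{8}$$

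*where the second bound also holds for infinite-dimensional output features. Conversely, for every $r\ge3$ and $0<\delta\le1$, there are a rank $m$ and a deterministic generator with real features of dimension at most $r$ such that*

$$\Delta_m^{\rm ker}\le\delta,\qquad \Delta_m^{\rm grp}\ge c\,\delta\log\frac{11r}{\delta}. \tag{9}$$

*Here $c>0$ is universal, and $c=10^{-6}$ is admissible.*

Appendix C proves (8), and Appendix D proves (9). Choosing $\delta=(\log r)^{-1/2}$ gives models in which the kernel distortion tends to zero while the distortion of the best grouping of equal rank tends to infinity.

**A large saving requires small output eigenvalues.** If $\rho_y\succeq\tau I$ for all $y$, the same proof gives $\Delta_m^{\rm grp}\le2(2+\log(1/\tau))\,\Delta_m^{\rm ker}$.

**The rounding can precede generation.** For a finite catalogue, Theorem 3 of Frenkel & Weiner (2015) writes the channel $y\mapsto Y'$ as a mixture of maps taking at most $m$ values. Drawing one map gives a random grouping that depends only on $P_Y$ and $\ell$. The estimates in Appendix C are affine in the mean squared distance to the prototypes. The expected distortion of this grouping therefore obeys (8) for every generator with $\Delta(\ell)\le\delta$.

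## 6 Examples with exact conditional targets

In both examples, $X=Y$ is uniform on the circle, so $H_{\rm post}=0$.

**Two dimensions already give a visible saving.** Take $\cos(y-y')$ as both kernels. The joint spectrum is $(1/2,1/4,1/4)$ and the condition spectrum is $(1/2,1/2)$. Hence $\Delta_2^{\rm ker}\le\frac12\log2$.

A cell of probability $p$ has eigenvalues $(1\pm x)/2$, where $x=|\mathbb E[e^{2iY}\mid\text{cell}]|\le\sin(\pi p)/(\pi p)$. Its entropy is at least $(1-x^2)\log2$. Since $\sin^2(\pi p)\le4p(1-p)$, summing over two cells gives

$$\Delta_2^{\rm grp}\ge(1-4/\pi^2)\log2>0.59\log2 .$$

**Three dimensions can beat any fixed number of groups.** Take the output kernel $1-\varepsilon+\varepsilon\cos(x-x')$. Appendix D.3 shows that, for every fixed $M$,

$$\Delta_3^{\rm ker}/\Delta_M^{\rm grp}\longrightarrow0\qquad(\varepsilon\to0). \tag{10}$$

Thus no number of groups depending only on $m$ matches all rank-$m$ kernels up to a constant factor.

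## 7 Discussion and Limitations

Orthogonal labels are exact when every condition can have its own dimension. Under a rank budget, they remain optimal for separated clusters. On a regular continuum, some overlap always lowers the distortion, and the improvement is at most logarithmic.

The improving kernel in Theorem 3.2 depends on the generator, and its gain can be very small. The theorem makes no claim that a default Gaussian kernel beats clustering. Theorems 3.1 and 4.2 leave an intermediate range of configurations undecided. The constants in Theorem 5.1 are far apart, and the best dependence on $m$ in its dimension-free bound remains open. Finally, equal rank gives equal sampling allowances, but the actual sampling errors may differ.

## References

Anonymous. When does conditional Vendi measure posterior diversity? Under review at ICLR 2027, 2026.

P. Awasthi, A. S. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar, and R. Ward. Relax, no need to round: Integrality of clustering formulations. *ITCS*, 2015. arXiv:1408.4045.

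F. Bach. Information theory with kernel methods, 2022. arXiv:2202.08545.

M. V. Burnashev and A. S. Holevo. On the reliability function for a quantum communication channel. *Problems of Information Transmission*, 34, 1998.

E. A. Carlen and E. H. Lieb. Remainder terms for some quantum entropy inequalities. *Journal of Mathematical Physics*, 55, 2014.

A. Chaturvedi. Exponential predictive advantage of qubits over bits, 2026. arXiv:2612.47071.

L. N. Cooper. Bound electron pairs in a degenerate Fermi gas. *Physical Review*, 104, 1956.

P. E. Frenkel and M. Weiner. Classical information storage in an $n$-level quantum system. *Communications in Mathematical Physics*, 340, 2015. arXiv:1304.5723.

D. Friedman and A. B. Dieng. The Vendi score: A diversity evaluation metric for machine learning, 2022. arXiv:2210.02410.

P. Hausladen and W. K. Wootters. A "pretty good" measurement for distinguishing quantum states. *Journal of Modern Optics*, 41, 1994.

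M. Hayashi and Y. Yang. Efficient algorithms for quantum information bottleneck. *Quantum*, 7, 2023. arXiv:2208.10342.

M. Jalali, A. Ospanov, A. Gohari, and F. Farnia. Conditional Vendi score: Prompt-aware diversity evaluation for generative AI models and LLMs. *AISTATS*, 2026.

B. M. Kurkoski and H. Yagi. Quantization of binary-input discrete memoryless channels. *IEEE Transactions on Information Theory*, 60, 2014.

E. H. Lieb. Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Advances in Mathematics*, 11, 1973.

M. Nussbaum and A. Szkoła. The Chernoff lower bound for symmetric quantum hypothesis testing. *Annals of Statistics*, 37, 2009.

J. Peng and Y. Wei. Approximating K-means-type clustering via semidefinite programming. *SIAM Journal on Optimization*, 18, 2007.

L. G. Sánchez Giraldo, M. Rao, and J. C. Príncipe. Measures of entropy from data using infinitely divisible kernels, 2014. arXiv:1211.2459.

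D. Sutter, M. Berta, and M. Tomamichel. Multivariate trace inequalities. *Communications in Mathematical Physics*, 352, 2017. arXiv:1604.03023.

L. Zhang and J. Wu. A lower bound of quantum conditional mutual information, 2014. arXiv:1403.1424.

**Plan of the appendices.** Appendix A proves the obstruction and Theorem 3.2. Appendix B proves Theorems 4.1 and 4.2. Appendix C proves (8). Appendix D establishes (9), (10) and the sharpness of the constant 3.

## A Instability of a grouping

### A.1 The harmonic-margin obstruction

Call the two cells $1$ and $2$. Write $\mu=\mu_{12}$ and $p_*=\max\{p_1,p_2\}$. Let $f=\min\{n,1/\max(\mu,0)\}$ on these cells and $f=0$ elsewhere. By (3) and monotone convergence, we can fix $n$ so that $b=\mathbb Ef>3p_*/D_{12}^2$.

Let $\Pi$ project onto the positive part of $\bar\rho_1-\bar\rho_2$. Put $F=\eta I+(1-2\eta)\Pi$ and $a_z=\operatorname{Tr}F\bar\rho_z$. For a sufficiently small fixed $\eta>0$,

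$$0<a_1,a_2<1,\qquad b\,(a_1-a_2)^2>3p_*. \tag{11}$$

On cell 1, set $\psi_y=\cos(\theta f(y))e_1+\sin(\theta f(y))e_2$. On cell 2, use the same formula with $e_1$ and $e_2$ exchanged. Leave the other cells unchanged, and call the resulting score $G_\theta$.

Let $\mathcal P$ delete the off-diagonal entries of $B$, and let $Z_\theta$ be the random label obtained by measuring $B$ in the basis $(e_z)$. Since $S(\mathcal P\omega)-S(\omega)=D(\omega\|\mathcal P\omega)$,

$$G_\theta=S(A\mid Z_\theta)-\big[D(\rho_{AB}\|\mathcal P\rho_{AB})-D(\rho_B\|\mathcal P\rho_B)\big]. \tag{12}$$

*The cost.* Apply (2) with the original cell states. The function $f$ vanishes where $\mu=\infty$, and $f^2\max(\mu,0)\le f$ elsewhere. Thus

$$S(A\mid Z_\theta)\le H_q+\mathbb E[\sin^2(\theta f)\,\mu]\le H_q+\theta^2b .$$

*The gain.* By data processing, the bracket in (12) does not increase when $A$ is measured with $\{F,I-F\}$. After that measurement it equals

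$$D(\Sigma_1\|\mathcal P\Sigma_1)+D(\Sigma_0\|\mathcal P\Sigma_0)-D(\rho_B\|\mathcal P\rho_B), \tag{13}$$

where $\Sigma_1=\mathbb E[\operatorname{Tr}(F\rho_Y)\psi_Y\psi_Y^*]$ and $\Sigma_0=\rho_B-\Sigma_1$. Only the blocks on $e_1,e_2$ contribute.

Consider a real symmetric block with diagonal entries $x+O(\theta^2)$ and $x'+O(\theta^2)$, where $x,x'>0$, and off-diagonal entry $\theta\beta+O(\theta^3)$. Expanding its eigenvalues shows that its relative entropy to its diagonal is

$$\theta^2\beta^2\int_0^1\frac{dt}{tx+(1-t)x'}+o(\theta^2).$$

The integral is $(\log x-\log x')/(x-x')$, or $1/x$ when $x=x'$. Put $b_1=\mathbb E[f\operatorname{Tr}F\rho_Y]$. The three triples $(x,x',\beta)$ in (13) are

$$(p_1a_1,\,p_2a_2,\,b_1),\qquad (p_1(1-a_1),\,p_2(1-a_2),\,b-b_1),\qquad(p_1,\,p_2,\,b).$$

Substitute $u=tp_1/(tp_1+(1-t)p_2)$, and write $a(u)=ua_1+(1-u)a_2$. Then (13) is $\theta^2\mathcal Q+o(\theta^2)$, where

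$$\mathcal Q=\int_0^1\frac{(b_1-b\,a(u))^2}{a(u)(1-a(u))}\,\frac{du}{up_2+(1-u)p_1}\ \ge\ \frac4{p_*}\int_0^1(b_1-b\,a(u))^2du\ \ge\ \frac{b^2(a_1-a_2)^2}{3p_*}.$$

The last step uses the variance $1/12$ of a uniform variable on $[0,1]$. By (11), $\mathcal Q>b$. Hence $G_\theta\le H_q-\theta^2(\mathcal Q-b)+o(\theta^2)<H_q$ for small $\theta\ne0$. ∎

### A.2 Continuous conditions

*An optimal grouping exists.* Take a minimising sequence. Along a subsequence, its cell indicators converge weakly in $L^2(P_Y)$ to functions $w_z\ge0$ summing to one. Approximating $\rho_Y$ by simple functions shows that the unnormalised cell operators converge in trace norm to $\mathbb E[w_z\rho_Y]$. Entropy is lower semicontinuous, so the random assignment $(w_z)$ has score at most the infimum. By (2), a deterministic assignment does at least as well.

Merge any cells of this optimal grouping that have equal states. The score is unchanged. At least two cells remain, because $\rho_Y$ is nonconstant and strict concavity gives a two-cell grouping with score below $S(\rho_A)$.

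*Its margins violate the obstruction.* Suppose that $\Delta_m^{\rm ker}=\Delta_m^{\rm grp}$. Theorem 3.1 makes every $M_{zw}$ finite. Thus $q(y)$ is almost surely the unique minimiser of $c_z(y)$. The gap $g(y)$ between the two smallest costs satisfies

$$\mathbb E[1/g(Y)]\le\sum_{z<w}M_{zw}<\infty. \tag{14}$$

By (L), $g$ is locally Lipschitz. The sets $U_z$ on which $z$ is the unique minimiser are open and nonempty, and their union is dense. Since $\Omega$ is connected, some ball with closure in $\Omega$ meets two of them. Otherwise, the index met by small balls around a point would be locally constant.

Join points of these two sets by a segment inside the ball. Every sufficiently small perpendicular translate of the segment still joins the two sets, and so contains a zero of $g$. The Lipschitz bound makes the integral of $1/g$ infinite along each translate. Tonelli's theorem and the lower bound on the density contradict (14).

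*Verification of (L).* In case 1, Bayes' formula gives $\rho_y\preceq e^{L|y-y'|}\rho_{y'}$ with $L=2\sup|\mathcal A|/\sigma^2$. The nonnegative cost $c_C$ in (L) therefore satisfies $c_C(y)\le e^{L|y-y'|}c_C(y')$. Its mean on $C$ is the entropy of the cell state, which is finite by concavity. Hence $c_C$ is finite everywhere and locally Lipschitz.

In cases 2 and 3, the support of $\mathbb E[\rho_Y\mid Y\in C]$ contains the support of every $\rho_y$. In case 2, this holds because an analytic function $\langle v,\rho_yv\rangle$ that vanishes on a set of positive measure vanishes identically. So $c_C$ is a bounded linear functional of the locally Lipschitz map $\rho_y$. ∎

## B Resampling and global optimality

### B.1 A bound with reference states

Let $\beta(t)=\frac\pi2(1+\cosh\pi t)^{-1}$, a probability density on $\mathbb R$. For Hermitian matrices, Sutter et al. (2017, equation (39)) prove this form of Lieb's (1973) triple-matrix inequality:

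$$\operatorname{Tr}e^{H_1+H_2+H_3}\le\int\beta(t)\operatorname{Tr}\big[e^{H_1}e^{(1+it)H_2/2}e^{H_3}e^{(1-it)H_2/2}\big]dt. \tag{15}$$

**Lemma B.1.** *Let the output features be finite-dimensional. Let $\sigma_y$ be measurable states whose supports contain those of $\rho_y$, with $H_\sigma=-\mathbb E\operatorname{Tr}\rho_Y\log\sigma_Y<\infty$. Suppose that the matrices $N_y^t=\sigma_y^{-(1+it)/4}\rho_y\,\sigma_y^{-(1-it)/4}$ are essentially bounded. Then every finite-rank kernel satisfies*

$$e^{H_\sigma-G(\ell)}\le\int\beta(t)\,\mathbb E\operatorname{Tr}N_Y^tN_{Y'}^t\,dt. \tag{16}$$

*Proof.* Add to $\sigma_y$ the projection onto its kernel. This makes it positive definite and changes neither $H_\sigma$ nor $N_y^t$.

The Peierls–Bogoliubov inequality states that $\operatorname{Tr}\omega H\le\log\operatorname{Tr}e^{\log\omega+H}$ for a positive definite state $\omega$. Combine it with (15), taking $H_1=\frac12\log\Lambda$, $H_2=-\frac12\log\Gamma$ and $H_3=\log\omega$. For positive definite $\Lambda,\Gamma$, we obtain

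$$\exp\big\{\tfrac12\operatorname{Tr}\omega(\log\Lambda-\log\Gamma)\big\}\le\int\beta(t)\operatorname{Tr}\big[\Lambda^{1/2}\Gamma^{-(1+it)/4}\omega\,\Gamma^{-(1-it)/4}\big]dt .$$

This extends to singular $\omega$ by continuity.

Take $\omega=\rho_Y\otimes\psi_Y\psi_Y^*$, $\Gamma=\sigma_Y\otimes\rho_B$ and $\Lambda=\rho_{AB}+\eta I$. Average over $Y$, apply Jensen's inequality, and let $\eta\downarrow0$. The mean exponent tends to $\frac12(H_\sigma-G)$. With $\chi_y^t=\rho_B^{-(1+it)/4}\psi_y$, this gives

$$e^{(H_\sigma-G)/2}\le\int\beta(t)\operatorname{Tr}\big[\rho_{AB}^{1/2}\,\mathbb E(N_Y^t\otimes\chi_Y^t\chi_Y^{t*})\big]dt\le\int\beta(t)\,\big\|\mathbb E(N_Y^t\otimes\chi_Y^t\chi_Y^{t*})\big\|_2\,dt .$$

Since $|\langle\chi_y^t,\chi_{y'}^t\rangle|^2=W(y,y')$ for every $t$, the square of the last norm is $\mathbb E\operatorname{Tr}N_Y^tN_{Y'}^t$. Squaring and applying Jensen's inequality in $t$ proves (16). ∎

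### B.2 Resampling and prototypes

In finite dimension, choose $\sigma_y=\rho_y$. Then $N_y^t=\sqrt{\rho_y}$ and $H_\sigma=H_{\rm post}$, so (16) is (5).

In infinite dimension, apply the channels $\rho\mapsto P_n\rho P_n\oplus\operatorname{Tr}[(I-P_n)\rho]$, for finite-rank projections $P_n\uparrow I$. They leave $W$ unchanged. By data processing, they do not increase

$$\Delta(\ell)=\mathbb E D(\rho_Y\otimes\psi_Y\psi_Y^*\|\rho_{AB})-S(\rho_B).$$

The compressed states converge in trace norm, so their square roots converge in Hilbert–Schmidt norm. Bounded convergence gives (5).

For (6), we may assume that $\operatorname{rank}\rho_B=m$, since prototypes can be repeated. Put $\zeta_y=\rho_B^{-1/2}\psi_y$, so that $\mathbb E\zeta_Y\zeta_Y^*=I$. Following Frenkel & Weiner (2015), draw $(y_1,\dots,y_m)$ with density $|\det(\zeta_{y_1},\dots,\zeta_{y_m})|^2/m!$ relative to $P_Y^{\otimes m}$.

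For a measurable set $C$, let $T_C=\mathbb E[\mathbf 1_C\zeta_Y\zeta_Y^*]$. Then $0\preceq T_C\preceq I$, and the Cauchy–Binet formula gives

$$\Pr(y_1,\dots,y_m\in C)=\det T_C\le\lambda_{\min}(T_C)\le\langle\psi_y,T_C\psi_y\rangle=\Pr(Y'\in C\mid Y=y).$$

Apply this to $C=\{y':\operatorname{Tr}\sqrt{\rho_y}\sqrt{\rho_{y'}}\le u\}$, and integrate over $u\in[0,1]$ and $y$. The left side of (6), averaged over the prototypes, is at least the left side of (5). Some choice of prototypes therefore satisfies (6). ∎

### B.3 Separated groups

Apply Lemma B.1 with $\sigma_y=\bar\rho_{q(y)}$, so that $H_\sigma=H_q$. Fix $t$, and write $N_y^t=v_{q(y)}+\xi_y$ with $v_z=\sqrt{\bar\rho_z}$. Then $\|v_z\|_2=1$, $\mathbb E[\xi_Y\mid Z]=0$ and $\|\xi_Y\|_2\le R$. The last bound holds for all $t$ because imaginary powers act by unitary conjugation.

Put $Z'=q(Y')$ and $\alpha=\Pr(Z'\ne Z)$. By exchangeability,

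$$\mathbb E\langle N_Y^t,N_{Y'}^t\rangle=1-\tfrac12\mathbb E\|v_Z-v_{Z'}\|_2^2+2\,\mathbb E\langle\xi_Y,v_{Z'}-v_Z\rangle+\mathbb E\langle\xi_Y,\xi_{Y'}\rangle. \tag{17}$$

The event $Z\ne Z'$ contributes at most $R^2\alpha$ to the last term. To bound the rest, view $W$ as an integral operator on $L^2(P_Y)$. It is positive semidefinite, since it is the Gram kernel of the matrices $\chi_y^0\chi_y^{0*}$. Moreover,

$$\operatorname{Tr}W=\mathbb E\langle\psi_Y,\rho_B^{-1/2}\psi_Y\rangle^2\le\mathbb E\langle\psi_Y,\rho_B^{-1}\psi_Y\rangle\le m .$$

Let $W_z$ be its compression to cell $z$, and let $u_z=\mathbf 1\{q=z\}/\sqrt{p_z}$. Every coordinate of $\xi\mathbf 1\{q=z\}$ is orthogonal to $u_z$, and their squared norms sum to at most $p_zR^2$. On the orthogonal complement of $u_z$, the norm of the compressed operator is at most its trace. The event $Z=Z'=z$ therefore contributes at most

$$p_zR^2\big(\operatorname{Tr}W_z-\langle u_z,Wu_z\rangle\big).$$

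The factors in parentheses are nonnegative. Since $\langle u_z,Wu_z\rangle=\Pr(Z'=z\mid Z=z)$, their sum is at most $\sum_z\Pr(Z'\ne z\mid Z=z)\le\alpha/\min_zp_z$. Thus the last term of (17) is at most $(1+\kappa)R^2\alpha$.

The function $x^2/2-2Rx$ increases for $x\ge s>2R$. Hence (17) is at most $1-\gamma\alpha$, and (16) gives (7).

If $G(\ell)=H_q$, then $\alpha=0$. The $m$ nonzero operators $\mathbb E[\mathbf 1\{Z=z\}\chi_Y^0\chi_Y^{0*}]$ then have orthogonal supports in a space of dimension at most $m$. Each has rank one. Their sum is $\rho_B^{1/2}$, so their ranges are eigenlines of $\rho_B$. On cell $z$, the vector $\psi_Y$ therefore lies almost surely in the corresponding line. ∎

## C From prototypes to groups

Write $\mathsf h(\rho,\sigma)=\|\sqrt\rho-\sqrt\sigma\|_2$. Since $1-e^{-\delta}<\delta$, Theorem 4.1 applied to a nearly optimal kernel $\ell$ gives a grouping $q$ and prototype states $\sigma_z$ with

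$$\mathbb E\,\mathsf h^2(\rho_Y,\sigma_Z)\le2\delta. \tag{18}$$

Let $\varphi(x)=x\log x-x+1$. We use the standard comparison

$$\varphi(x)\le(2+\log_+x)(\sqrt x-1)^2. \tag{19}$$

To verify it, put $v=\sqrt x$. For $v\le1$, it says that $3-4/v+1/v^2-2\log v\ge0$. This function is decreasing and vanishes at 1. For $v\ge1$, it says that $2(2v-1)\log v\le(3v-1)(v-1)$, which follows from $2\log v\le v-1/v$.

Let a state $\omega$ and a strictly positive trace-class operator $\Gamma$ have eigenpairs $(a_i,u_i)$ and $(b_j,v_j)$. Put $w_{ij}=|\langle u_i,v_j\rangle|^2$. As in Nussbaum & Szkoła (2009),

$$\widetilde D(\omega\|\Gamma):=D(\omega\|\Gamma)-1+\operatorname{Tr}\Gamma=\sum_{ij}w_{ij}b_j\varphi(a_i/b_j)\ge0,\qquad \mathsf h^2(\omega,\Gamma)=\sum_{ij}w_{ij}(\sqrt{a_i}-\sqrt{b_j})^2 .$$

**The bound in terms of $r$.** We may assume $r\ge2$. Set $\tau=2\delta/r\le1$, and obtain $\sigma_z'$ by raising every eigenvalue of $\sigma_z$ below $\tau$ to $\tau$. For $a,b\in[0,1]$ and $b'=\max\{b,\tau\}$,

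$$b'\varphi(a/b')\le(2+\log(1/\tau))(\sqrt a-\sqrt b)^2+\tau .$$

Indeed, the left side is at most $\tau$ if $a,b<\tau$. Otherwise $|\sqrt a-\sqrt{b'}|\le|\sqrt a-\sqrt b|$, and (19) applies. The weights $w_{ij}$ sum to $r$, so

$$H_q-H_{\rm post}=\mathbb E\widetilde D(\rho_Y\|\sigma_Z')-\mathbb E\widetilde D(\bar\rho_Z\|\sigma_Z')\le2\delta\Big(3+\log\frac r{2\delta}\Big)\le2\delta\log\frac{11r}\delta .$$

If all states already satisfy $\rho_y\succeq\tau I$ for some $\tau>0$, no eigenvalue needs raising and the additive term disappears. This gives the constant-factor bound in Section 5.

**The bound in terms of $m$.** Strong subadditivity gives

$$H_q=S(A\mid BZ)+I(A:B\mid Z)\le G(\ell)+I(A:B\mid Z). \tag{20}$$

Fix a cell $z$. Let $\omega=\mathbb E[\rho_Y\otimes\psi_Y\psi_Y^*\mid Z=z]$ and $\epsilon_z=\mathbb E[\mathsf h^2(\rho_Y,\sigma_z)\mid Z=z]$. By Lieb's (1973) concavity theorem, $\mathsf h^2$ is jointly convex. Thus both $\mathsf h^2(\omega,\sigma_z\otimes\omega_B)$ and $\mathsf h^2(\omega_A,\sigma_z)$ are at most $\epsilon_z$.

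Raise the eigenvalues of $\omega_B$ below $\delta/m$ to $\delta/m$, obtaining $\omega_B'$. Put $\Gamma=\omega_A\otimes\omega_B'$, and work on its support. The triangle inequality gives

$$\mathsf h^2(\omega,\Gamma)\le(2\sqrt{\epsilon_z}+\sqrt\delta)^2\le5(\epsilon_z+\delta).$$

Also $\omega\preceq\omega_A\otimes I\preceq(m/\delta)\Gamma$. Hence $a_i\langle u_i,\Gamma^{-1}u_i\rangle\le m/\delta$ for each nonzero eigenvalue of $\omega$, and $\operatorname{Tr}\omega^2\Gamma^{-1}\le m/\delta$.

For $T\ge1$, inequality (19) implies $\varphi(x)\le(2+\log T)(\sqrt x-1)^2+x^2/T$. Taking $T=m/\delta^2$ yields

$$I(A:B)_\omega=\widetilde D(\omega\|\Gamma)-\widetilde D(\omega_B\|\omega_B')\le5(\epsilon_z+\delta)\Big(2+\log\frac m{\delta^2}\Big)+\delta .$$

Average over cells using (18), insert the result into (20), and let $\Delta(\ell)\downarrow\Delta_m^{\rm ker}$. We obtain

$$\Delta_m^{\rm grp}\le32\delta+15\delta\log(m/\delta^2)\le30\,\delta\log(3m/\delta).\qquad∎$$

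## D Extremal constructions

In D.1–D.3, $X=Y$ is uniform on $[0,2\pi)^d$. For $0<\varepsilon\le1/2$, the output feature is

$$\phi(y)=\Big(\sqrt{1-\varepsilon},\ \sqrt{\varepsilon/d}\,(\cos y_a,\sin y_a)_{a\le d}\Big)\in\mathbb R^{2d+1}.$$

Let $J\in\mathbb Z^d$ equal $0$ with probability $1-\varepsilon$ and each $\pm e_a$ with probability $\varepsilon/(2d)$. The output kernel is $\mathbb Ee^{iJ\cdot(y-y')}$.

Let $U$ be independent of $J$, with a symmetric, finitely supported law $\nu$ on $\mathbb Z^d$. The kernel $\ell(y,y')=\mathbb Ee^{iU\cdot(y-y')}$ is real and has rank $|\operatorname{supp}\nu|$. The condition and joint spectra are the laws of $U$ and $U+J$. Since $H_{\rm post}=0$,

$$\Delta(\ell)=H(U+J)-H(U)=I(J;U+J). \tag{21}$$

### D.1 A lower bound for every grouping

**Lemma D.1.** *For real $M\ge1$, every grouping with at most $M$ cells satisfies*

$$H_q\ge\frac{\varepsilon}{56M^{2/d}}\log\frac{14dM^{2/d}}\varepsilon .$$

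*Proof.* The vector $V=(\sin Y_a)_{a\le d}$ has differential entropy $d\log(\pi/2)$. Conditioning on $Z$ lowers this by at most $\log M$. The Gaussian maximum-entropy bound therefore gives

$$\frac1d\,\mathbb E\log\det\operatorname{Cov}(V\mid Z)\ge\log\frac{\pi}{8eM^{2/d}}\ge\log\frac1{7M^{2/d}} .$$

The principal submatrix of $\bar\rho_z$ on the constant and sine coordinates has determinant $(1-\varepsilon)(\varepsilon/d)^d\det\operatorname{Cov}(V\mid Z=z)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\bar\rho_z$. By interlacing and $\lambda_1\le1$, this determinant is at most $\lambda_2\cdots\lambda_{d+1}$. Thus

$$\frac1d\,\mathbb E\sum_{j=2}^{d+1}\log\lambda_j\ge\log\lambda_*,\qquad \lambda_*=\frac{\varepsilon}{14dM^{2/d}} .$$

For $j\ge2$, we have $\lambda_j\le1/2$, so $-\lambda_j\log\lambda_j\ge\frac14\lambda_j(2-\log\lambda_j)$. The function $t\mapsto e^t(2-t)$ is increasing and convex for $t\le0$. Jensen's inequality gives $H_q\ge\frac d4\lambda_*(2-\log\lambda_*)$, which implies the claim. ∎

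### D.2 A kernel of the same rank

For an integer $n\ge1$, let $N=(n+1)d$. Put $w_k(j)=\binom{j+k}k$ for $j\ge0$, and $w_k(j)=0$ for $j<0$. Define

$$A_k(N)=\sum_{u\in\mathbb Z^d}w_k(N-|u|_1)=\sum_{i=0}^d\binom di\binom{N-i+d+k}{d+k}.$$

Both sums equal the coefficient of $x^N$ in $(1+x)^d(1-x)^{-d-k-1}$. Choose $\nu(u)=w_2(N-|u|_1)/A_2(N)$. The resulting kernel has rank

$$m=A_0(N)\le2^d\binom{N+d}d\le(2e(n+2))^d.$$

Let $\nu^*(u)=w_2(N+1-|u|_1)/A_2(N)$. Its support contains that of $U+J$. Since $\varphi(x)\le(x-1)^2$,

$$I(J;U+J)\le\mathbb E_J\widetilde D\big(\nu(\cdot-J)\,\|\,\nu^*\big)\le\mathbb E_J\sum_{|u|_1\le N+1}\frac{(\nu(u-J)-\nu^*(u))^2}{\nu^*(u)} .$$

With $j=N+1-|u|_1$, the number $A_2(N)\nu(u-J)$ lies between $w_2(j-2)$ and $w_2(j)$. These differ by at most $2(j+1)$, so each summand is at most $8/A_2(N)$.

The ratio of the $i$th terms of $A_0(N+1)$ and $A_2(N)$ is

$$\frac{(d+1)(d+2)}{(N-i+1)(N-i+d+2)}\le\frac6{n^2}.$$

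By (21), $\Delta(\ell)\le8A_0(N+1)/A_2(N)\le48/n^2$.

Now take $\varepsilon=1/2$, $d=\lfloor(r-1)/2\rfloor\ge r/4$ and $n=\lceil7/\sqrt\delta\rceil$. Then $\Delta(\ell)\le\delta$ and $m\le(55/\sqrt\delta)^d$. Lemma D.1 gives

$$\Delta_m^{\rm grp}\ge\frac{\delta}{338800}\log\frac{84700\,d}{\delta},$$

which proves (9). ∎

### D.3 Rank three against many groups

Take $d=1$, $\nu(0)=1-\eta$ and $\nu(\pm1)=\eta/2$, with $0<\eta<1$ fixed. The law of $U+J$ has mass $\varepsilon\eta/4$ at each of $\pm2$. Its other masses differ from those of $\nu$ by $O(\varepsilon)$. By (21),

$$\Delta(\ell)=\tfrac12\eta\,\varepsilon\log(1/\varepsilon)+O_\eta(\varepsilon).$$

Lemma D.1 gives $\limsup_{\varepsilon\to0}\Delta_3^{\rm ker}/\Delta_M^{\rm grp}\le28\eta M^2$. Since $\eta$ is arbitrary, (10) follows. ∎

### D.4 The constant 3 is sharp

Fix $h\in(1,3)$, and let $\eta\downarrow0$. Let $Y$ be symmetric, with $|Y|=1$ with probability $1-\eta$ and $|Y|$ uniform on $[u_\eta,1]$ otherwise. Choose $u_\eta\in(0,1)$ so that $\mathbb E|Y|^{-1}=h$. Set

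$$\rho_y=\tfrac12\operatorname{diag}(1+\eta y,\,1-\eta y),$$

and group by sign. With $a_0=\mathbb E|Y|\to1$, we have $D_{12}=\eta a_0$ and $\mu_{12}(y)=2\eta|y|\operatorname{atanh}(\eta a_0)$. Hence $M_{12}D_{12}^2/\max_zp_z\to h$. It suffices to show that this grouping attains $\Delta_2^{\rm ker}$ for small $\eta$.

Suppose instead that better rank-two kernels exist along a sequence $\eta\to0$. Let $n(y)\in S^2$ be the Bloch vector of $\psi_y$, and put $a=\mathbb E[Yn(Y)]$ and $b=\mathbb En(Y)$. A state with Bloch vector $v$ has entropy $\log2-\Phi(|v|^2)$, where $\Phi(x)=\sum_{k\ge1}x^k/(2k(2k-1))$. Therefore

$$I(A:B)=\tfrac12\Phi(|b+\eta a|^2)+\tfrac12\Phi(|b-\eta a|^2)-\Phi(|b|^2), \tag{22}$$

whereas the grouping has $I(A:Z)=\Phi(\eta^2a_0^2)$.

The grouping has distortion $O(\eta^2\operatorname{Var}|Y|)=O(\eta^3)$. Applied to the better kernel, (5) gives $\mathbb E(Y-Y')^2=O(\eta)$. A measurement on $\psi_Y$ thus recovers the sign of $Y$ with probability tending to one. That probability is at most $\frac12(1+|\mathbb E[\operatorname{sgn}(Y)n(Y)]|)$, so $|a|\to1$.

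Put $e=a/|a|$ and $w=1-\operatorname{sgn}(Y)\,n(Y)\cdot e\in[0,2]$. Then $\epsilon:=a_0-|a|=\mathbb E[|Y|w]\to0$. By symmetry, $b=\mathbb E[n(Y)-\operatorname{sgn}(Y)e]$, and Cauchy–Schwarz gives

$$|b|^2\le(\mathbb E\sqrt{2w})^2\le2h\epsilon .$$

For $0<t\le1$, we have $\Pr(|Y|<t)\le\eta t$, so $|b\cdot e|\le\mathbb Ew\le\epsilon/t+2\eta t$. Optimising over $t$ gives $(b\cdot e)^2\le9\epsilon\max\{\eta,\epsilon\}=o(1)\,\epsilon$.

Since $\Phi''(0)=1/6$, taking second differences in (22) yields

$$I(A:B)=\Phi(\eta^2|a|^2)+\big(\tfrac16+o(1)\big)\eta^2|a|^2\big(|b|^2+2(b\cdot e)^2\big).$$

Also $\Phi'\ge1/2$, so $\Phi(\eta^2a_0^2)-\Phi(\eta^2|a|^2)\ge\eta^2|a|\epsilon$. Combining these estimates,

$$I(A:B)-I(A:Z)\le\eta^2|a|\,\epsilon\,\big(h/3-1+o(1)\big)\le0$$

for small $\eta$. This contradicts the assumed improvement. Choosing $h>c$ completes the proof of Theorem 3.1. ∎
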